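# Convex aggregation of NLMS predictors for a time varying autoregressive process saturates at smoothness 19/10

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well a convex combination of Normalized Least Mean Squares (NLMS) predictors, with step sizes in $(0,1]$, can forecast $T$ values of a Time Varying Autoregressive (TVAR) process under the quadratic loss. The innovations are assumed to have all moments and full support, and the volatility to be smooth. With deterministic weights, the worst-case excess risk is at least $T^{-2/3-o(1)}$, however smooth the coefficients are. We show that weights depending on the data move this barrier to exactly $T^{-19/24+o(1)}$. An online convex aggregate adaptively achieves the rate $T^{-2\beta/(1+2\beta)}$ for every smoothness $\beta<19/10$, and no convex aggregate achieves it for $\beta>19/10$. These numbers come from the persistence exponent $3/16$ of random polynomials.

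## 1 Introduction

To forecast a time series whose dynamics drift at an unknown speed, one can run a stochastic gradient algorithm with many step sizes and average the forecasts with weights computed online. This was proposed in [9] for the NLMS algorithm and developed in [6]. We refer to [10] for a recent method of the same kind. The guarantees of [6, 9] compare the aggregate with the best expert or with the best fixed convex combination. Since NLMS gains nothing from a smoothness above 1 (see [7]), higher smoothness is handled by changing the experts.

However, the weights may change at every date. The only real constraint on a convex aggregate is that it lies between the smallest and the largest of the experts' forecasts. This leads to two questions. How often does the optimal forecast fall outside this range? And up to which smoothness can a convex aggregate of plain NLMS predictors be rate optimal? We answer both in the following model.

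**Definition 1 (TVAR process)** *Let $\theta:(-\infty,1]\to\mathbb R^d$ and $\sigma:(-\infty,1]\to(0,\infty)$, and write $\theta_t=\theta(t/T)$, $\sigma_t=\sigma(t/T)$. The TVAR process is the solution, bounded in probability, of*
$$X_t=\theta_{t-1}'\mathbf X_{t-1}+\sigma_t\xi_t,\qquad t\le T,\qquad \mathbf X_t=(X_t,\dots,X_{t-d+1})'. \tag{1}$$

Assumption (A1) below is always in force. Assumption (A2) is used only for lower bounds.

**(A1)** The $\xi_t$ are i.i.d., centered, with unit variance and finite moments of all orders.

**(A2)** The support of their distribution is $\mathbb R$.

Fix $d\ge1$, $\delta\in(0,1)$, $L>0$ and $0<\sigma_-\le\sigma_+$. For $\beta=k+\alpha$, with $k\ge0$ an integer and $\alpha\in(0,1]$, set $\bar\beta=\min(\beta,1)$. We denote by $\mathcal C(\beta)$ the set of pairs $(\theta,\sigma)$ such that:

- the polynomial $1-\theta(u)'(z,\dots,z^d)'$ has no zero in $|z|<1/\delta$, for any $u\le1$;
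- $\theta^{(k)}$ is $\alpha$-Hölder with constant $L$;
- $\sigma$ takes values in $[\sigma_-,\sigma_+]$ and is $\bar\beta$-Hölder with constant $L$.

The first condition gives $|\theta(u)|\le(1+\delta)^d-1$ for the Euclidean norm [7, Lemma 1]. By interpolation, $\mathcal C(\beta)$ is thus contained in each class of lower smoothness, up to a change of $L$. By [6, Proposition 1], there are $C$ and $\rho<1$ such that, for large $T$ and throughout $\mathcal C(\beta)$,
$$X_t=\sum_{j\ge0}a_t(j)\xi_{t-j},\qquad |a_t(j)|\le C\rho^j. \tag{2}$$

The excess risk of a predictor $\hat X$ is
$$\mathcal R_T(\hat X)=\frac1T\sum_{t=1}^T\Big(\mathbb E(\hat X_t-X_t)^2-\sigma_t^2\Big)=\frac1T\sum_{t=0}^{T-1}\mathbb E\big(\hat X_{t+1}-\theta_t'\mathbf X_t\big)^2 .$$
For Gaussian innovations, among others, its worst case over $\mathcal C(\beta)$ is at least of order $T^{-2\beta/(1+2\beta)}$ for every predictor [6, Section 3].

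The results are stated in Sections 2 and 3 and proved in Sections 4 to 6.

## 2 NLMS estimators

We use the estimators of [9]. For a step size $\mu\in(0,1]$, let $\tilde\theta_0(\mu)=0$ and
$$\tilde\theta_t(\mu)=\tilde\theta_{t-1}(\mu)+\mu\big(X_t-\tilde\theta_{t-1}(\mu)'\mathbf X_{t-1}\big)\frac{\mathbf X_{t-1}}{1+\mu|\mathbf X_{t-1}|^2}. \tag{3}$$
Let $\hat\theta_t(\mu)$ be the projection of $\tilde\theta_t(\mu)$ on the centered ball of radius $2^d-1$. The expert $\mu$ forecasts $X_{t+1}$ by $\hat\theta_t(\mu)'\mathbf X_t$.

A *bank* is a deterministic finite set $\mathcal M\subset(0,1]$, which may depend on $T$. The bank of [9] is
$$\mathcal G=\big\{T^{-2j/(2j+N)}:\ 1\le j\le N\big\}.$$
Its smallest element is $T^{-2/3}$, and its mesh in $\log\mu$ is at most $2\log T/N$. The distance from the optimal forecast to the range of the experts is
$$\Delta_t(\mathcal M)=\operatorname{dist}\Big(\theta_t'\mathbf X_t,\ \operatorname{conv}\{\hat\theta_t(\mu)'\mathbf X_t:\mu\in\mathcal M\}\Big).$$

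**Theorem 1** *Assume (A1), (A2), $\beta\ge1$ and $N/\log T\to\infty$. Let $a\in(0,2/3]$ and $\mathcal M=\mathcal G\cap[T^{-a},1]$. Then, uniformly over $\mathcal C(\beta)$ and $T^{3/4}\le t\le T$,*
$$\mathbb P\big(\Delta_t(\mathcal M)>0\big)=T^{-3a/16+o(1)},\qquad \mathbb E\,\Delta_t(\mathcal M)^2=T^{-19a/16+o(1)} .$$
*The probability that $\theta_t\notin\operatorname{conv}\{\hat\theta_t(\mu):\mu\in\mathcal M\}$ is also $T^{-3a/16+o(1)}$. Moreover, uniformly over $\mathcal C(\beta)$,*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\,\Delta_t(\mathcal G)^2=T^{-19/24+o(1)}. \tag{4}$$
*The upper bounds hold without (A2).*

Observe that the exponents depend neither on the order $d$, nor on the coefficients, nor on the noise distribution. For the full bank $\mathcal G$, all the experts err on the same side with probability $T^{-1/8+o(1)}$.

The reason is as follows. For small steps $\mu_1,\mu_2$, the fluctuations of the two experts have approximate correlation $2\sqrt{\mu_1\mu_2}/(\mu_1+\mu_2)$, as is familiar for pairs of adaptive filters [1]. In the variable $x=\log(1/\mu)$, this is the correlation of the centered stationary Gaussian process $Z$ with covariance $1/\cosh(x/2)$. This process governs the probability that a random polynomial has no real root [3], and it satisfies
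$$\mathbb P\big(Z>0\text{ on }[0,x]\big)=e^{-3x/16+o(x)},\qquad x\to\infty. \tag{5}$$
The exponent was obtained in [8] and [5]. Precisely, [5, Section 3.1] proves that a power series with i.i.d. standard Gaussian coefficients has no zero in $[-1+2\epsilon,1-2\epsilon]$ with probability asymptotic to $C\epsilon^{3/8}$. This series, evaluated at $\tanh(x/2)$ and normalized, is $Z(x)$, which gives (5).

Our task is to transfer (5) to the nonlinear recursion (3). The main difficulty is that experts with large steps are far from Gaussian, and any one of them can close the gap $\Delta_t$.

## 3 Aggregation of predictors

A *convex aggregate* of a bank $\mathcal M$ is a predictor
$$\hat X_{t+1}=\sum_{\mu\in\mathcal M}\alpha_{\mu,t}\,\hat\theta_t(\mu)'\mathbf X_t,$$
where the weights are nonnegative, sum to one, and are measurable functions of $(X_s)_{s\le t}$. If the weights may also depend on $(\theta,\sigma)$, the smallest risk of a convex aggregate of $\mathcal G$ is exactly the left-hand side of (4). No other bank improves on this exponent in the worst case.

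**Theorem 2** *Assume (A1) and (A2), and let $\beta>0$. There is a pair $(\theta,\sigma)\in\mathcal C(\beta)$, independent of $T$, with $\sigma$ constant and $\theta$ linear on $[0,1]$, for which every sequence of banks and of convex aggregates satisfies*
$$\mathcal R_T(\hat X)\ge T^{-19/24-o(1)} .$$
*If the weights are deterministic, or if the bank has $o(\log T)$ elements, then*
$$\mathcal R_T(\hat X)\ge T^{-2/3-o(1)} .$$

We now define online weights that reach the first bound. Besides the experts of $\mathcal G$, run (3) with the steps $1,2^{-1},\dots,2^{-\bar N}$, where $\bar N=\lceil\log_2T\rceil$.

1. For $1\le i\le\bar N$, let $\mu_{i,t}$ be the smallest $\mu\in\{2^{-1},\dots,2^{-i}\}$ such that $t\mu\ge T^{1/100}$, or $1/2$ if there is none. Form the Romberg extrapolation of [7],
$$F_{i,t+1}=\big(2\hat\theta_t(2\mu_{i,t})-\hat\theta_t(\mu_{i,t})\big)'\mathbf X_t .$$
2. Let $F_{t+1}$ be the average of the $F_{i,t+1}$ with weights proportional to $\exp\big(-T^{-1/10}\sum_{s=1}^t(F_{i,s}-X_s)^2\big)$.
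3. Let $\check X_{t+1}$ be the point of $\operatorname{conv}\{\hat\theta_t(\mu)'\mathbf X_t:\mu\in\mathcal G\}$ closest to $F_{t+1}$.

Then $\check X$ is a convex aggregate of $\mathcal G$, with at most two nonzero weights at each date. It costs $O(d(N+\log T))$ operations per observation and uses none of $\beta,L,\delta,\sigma_\pm$.

**Theorem 3** *Assume (A1) and $N/\log T\to\infty$. Then*
$$\sup_{\mathcal C(\beta)}\mathcal R_T(\check X)\le\begin{cases}C\,T^{-2\beta/(1+2\beta)}&\text{if }0<\beta<19/10,\\ T^{-19/24+o(1)}&\text{if }\beta\ge19/10.\end{cases}$$

Observe that, for Gaussian innovations, the best worst-case risk among all convex aggregates of NLMS predictors is therefore
$$T^{-\min\left(\frac{2\beta}{1+2\beta},\ \frac{19}{24}\right)+o(1)}\qquad\text{for every }\beta>0 .$$
Hence the bank $\mathcal G$, which was designed for $\beta\le1$, supports minimax forecasting for all $\beta<19/10$. The role of $\check X$ is to show that the barrier is attained. We do not claim that it improves on the unconstrained predictor $F$. We also leave open the factors $T^{o(1)}$, and with them the exact order at $\beta=19/10$.

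## 4 Approximation of the NLMS estimators

Constants $c,C>0$ depend only on the class and on the noise distribution, and $T$ is large. An event is *negligible* if its probability is $O(T^{-p})$ for every $p$. All estimates are uniform in $(\theta,\sigma)$ and $t$. We write $e_1=(1,0,\dots,0)'$.

Fix $t$ and consider the *frozen recursion* $Y_s=\theta_t'\mathbf Y_{s-1}+\sigma_t\xi_s$. Let $\Sigma$ be the stationary covariance of $\mathbf Y_s$. Its eigenvalues lie in a fixed interval $[\lambda,1/\lambda]$, because the spectral density is bounded above and below. The powers of the companion matrix are $O(\rho^j)$ [7, Lemma 12]. Hence, for $s_0\le s\le t$,
$$|\mathbf X_s-\mathbf Y_s|\le C\rho^{s-s_0}|\mathbf X_{s_0}-\mathbf Y_{s_0}|+C\sum_{s_0<r\le s}\rho^{s-r}\Big(\frac{t-r+1}T\Big)^{\bar\beta}\big(|\mathbf X_{r-1}|+|\xi_r|\big). \tag{6}$$

Set $S_s=\mathbf X_{s-1}\mathbf X_{s-1}'$ and $g_s=\sigma_s\xi_s\mathbf X_{s-1}$. Taking $Y$ stationary in (6) gives $\|\mathbb ES_s-\Sigma\|\le C((t-s+1)/T)^{\bar\beta}$.

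Let $b=T^\eta$, where $\eta\in(0,1/100]$ is always chosen last and as small as needed. Let $\Omega$ be the event that $|\xi_s|,|\mathbf X_s|\le b$ for $0\le s\le T$ and that, for every integer interval $J\subset[1,T]$,
$$\Big|\sum_Jg_s\Big|\le b\sqrt{|J|},\qquad\Big\|\sum_J(S_s-\mathbb ES_s)\Big\|\le b\sqrt{|J|}.$$
Both sums have $L^p$ norms at most $C_p\sqrt{|J|}$, so $\Omega^c$ is negligible. For the first sum this is Burkholder's inequality. For the second, decompose $S_s-\mathbb ES_s$ into the martingale increments associated with $\xi_{s-j}$, $j\ge1$. By (2) their $L^p$ norms are $O(\rho^j)$, and Burkholder's inequality applies for each $j$.

By (3), the error $z_s=\tilde\theta_s(\mu)-\theta_{s-1}$ satisfies
$$(I+\mu S_s)z_s=z_{s-1}+w_s,\qquad w_s=\mu g_s-(\theta_{s-1}-\theta_{s-2}). \tag{7}$$
In particular $|z_s|\le|z_{s-1}|+|w_s|$, and $|z_s|\le CTb$ on $\Omega$.

Let $R=(I+\mu\Sigma)^{-1}$. Then $\|R^k\|\le e^{-c\mu k}$ and $\|R^k-R^{k+1}\|\le C\mu e^{-c\mu k}$. If $V_0=0$ and $|V_k|\le k^\alpha$ for some $\alpha\in[0,2]$, summation by parts yields
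$$\Big|\sum_{k=1}^nR^k(V_k-V_{k-1})\Big|\le C\min(n,1/\mu)^\alpha. \tag{8}$$

We start with a pathwise form of the classical averaging argument.

**Lemma 1** *Let $(I+\mu S_s)z_s=z_{s-1}+w_s$ and $(I+\mu\Sigma)\bar z_s=\bar z_{s-1}+w_s$ on $(t-n,t]$, with arbitrary inputs $w_s$ and $\bar z_{t-n}=0$. Suppose that, on all subintervals $J$ of length at most $\ell$,*
$$\Big\|\sum_J(S_s-\Sigma)\Big\|\le\kappa\ell,\qquad\Big|\sum_Jw_s\Big|\le\omega .$$
*If $\kappa+\mu\ell$ is below a small constant, then*
$$|z_t-\bar z_t|\le C\Big(e^{-c\mu n}|z_{t-n}|+\omega+(\kappa+\mu\ell)\max_s|\bar z_s|\Big).$$

*Proof.* Taking traces gives $\sum_J\|S_s\|\le C\ell$. Since $z_r-z_s=\sum_{s<i\le r}(w_i-\mu S_iz_i)$, we get $|z_r-z_s|\le2\omega+C\mu\ell|z_s|$ for $0\le r-s\le\ell$. Inserting this in the same identity,
$$\Big|z_{s+\ell}-(I-\mu\ell\Sigma)z_s-\sum_{s<i\le s+\ell}w_i\Big|\le C\mu\ell\big(\omega+(\kappa+\mu\ell)|z_s|\big).$$
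Both bounds also hold for $\bar z$. Thus $y=z-\bar z$ satisfies
$$|y_{s+\ell}|\le(1-\lambda\mu\ell/2)|y_s|+C\mu\ell\big(\omega+(\kappa+\mu\ell)|\bar z_s|\big).$$
Iterate, and use the first bound on the last incomplete block. ∎

Set $\tau=(T\mu)^{-\bar\beta}$, and define the noise and drift terms
$$G(\mu)=\mu\sum_{k=1}^tR^kg_{t-k+1},\qquad D(\mu)=-\sum_{k=1}^tR^k(\theta_{t-k}-\theta_{t-k-1}).$$
By (8), $|D(\mu)|\le C\tau$, and $|G(\mu)|\le Cb\sqrt\mu$ on $\Omega$. Expansions in $L^p$ for a single step size are given in [7]. We need one that holds for all step sizes at once.

**Lemma 2** *On $\Omega$, for all $\mu$ such that $\max(b/t,T^{-5/6})\le\mu\le b^{-5}$, we have $|\hat\theta_t(\mu)-\theta_t|\le C(b\sqrt\mu+\tau)$ and*
$$|\hat\theta_t(\mu)-\theta_t-G(\mu)-D(\mu)|\le Cb^2(\mu^{\bar\beta/4}+\tau)(\sqrt\mu+\tau). \tag{9}$$

*Proof.* Apply Lemma 1 with $n=\lceil b/\mu\rceil\le t$ and $\ell=\lceil\mu^{-1/2}\rceil$. We can take
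$$\kappa=b\mu^{1/4}+C(n/T)^{\bar\beta},\qquad\omega=C\big(b\mu^{3/4}+\tau\mu^{\bar\beta/2}\big).$$
Here $\kappa=o(1)$ and $\kappa\le Cb(\mu^{1/4}+\tau)$. By (8), $\max|\bar z_s|\le C(b\sqrt\mu+\tau)$. The initial term and $\bar z_t-G-D$ are $O(Tbe^{-cb})$, and $|\theta_t-\theta_{t-1}|\le C\omega$. This proves both bounds for $\tilde\theta_t$. The first one tends to zero and $|\theta_t|\le(1+\delta)^d-1$, so the projection is inactive. ∎

For an integer $m\ge0$ and a standard $d$-dimensional Brownian motion $W$, set
$$U(\mu)=\sqrt\mu\sum_{m<k\le t}R^kg_{t-k+1},\qquad\Gamma(\mu)=\sqrt{2\mu}\int_m^\infty e^{-\mu s\Sigma}\Sigma^{1/2}\,dW_s .$$
When $m=0$, we have $\mathbb E\,\Gamma(\mu_1)\Gamma(\mu_2)'=\frac{2\sqrt{\mu_1\mu_2}}{\mu_1+\mu_2}I$. In that case $x\mapsto v'\Gamma(e^{-x})$ has the law of $Z$ for every unit vector $v$, whatever $\Sigma$ is.

**Lemma 3** *Let $\beta\ge1$, $\epsilon\in(0,1/10)$, $t\ge T^{3/4}$ and $m\le T^{1/4}$. On an extension of the probability space there is a Brownian motion $W$, independent of $(\xi_s)_{s>t-m}$, such that outside a negligible event*
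$$\sup_{T^{-7/10}\le\mu\le T^{-\epsilon}}\big|U(\mu)-\sigma_t\Gamma(\mu)/\sqrt2\big|\le T^{-\epsilon/100}.$$

*Proof.* We use Zaitsev's inequality [11] in its coupling form. A sum of independent centered vectors of $\mathbb R^n$, each of norm at most $M$, can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds a given $x$ with probability at most $Cn^{5/2}\exp(-cx/(n^{5/2}M))$.

Let $\nu=\epsilon/100$. Take a net $\mathcal N$ of mesh $T^{-2\nu}$ in $\log\mu$, with $d|\mathcal N|\le T^{3\nu}$. Let $\xi_s^\circ$ be $\xi_s\mathbf 1\{|\xi_s|\le T^\nu\}$, centered and normalized. Cut $[1,t-m]$ into blocks of length $q=\lceil T^{4\nu}\rceil$, the last one possibly shorter. On each block $(s_0,s_0+q]$, run the frozen recursion with innovations $\xi_s^\circ$ from $\mathbf Y^\circ_{s_0}=0$, and set $g_s^\circ=\sigma_t\xi_s^\circ\mathbf Y^\circ_{s-1}$.

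By (6) and $\|\xi_s-\xi_s^\circ\|_p=O(1/T)$, the martingale differences $g_s-g_s^\circ$ have $L^p$ norms at most $C_p(\rho^{s-s_0}+(t-s+1)/T)$. Defining $U^\circ$ from $g^\circ$, Burkholder's inequality gives
$$\|U(\mu)-U^\circ(\mu)\|_p\le C_p\big(\sqrt\mu+q^{-1/2}+(T\mu)^{-1}\big)\le C_pT^{-2\nu}.$$

The vector $(U^\circ(\mu))_{\mu\in\mathcal N}$ is a sum over blocks of independent centered vectors, each of norm at most $C|\mathcal N|^{1/2}T^{-\epsilon/2}qT^{2\nu}\le T^{-42\nu}$. Outside a negligible event, it is therefore within $T^{-2\nu}$ of a Gaussian vector with the same covariance.

The $g_s^\circ$ are uncorrelated, with covariances $\sigma_t^2\Sigma_s^\circ$ such that $\|(\Sigma^\circ_s)^{1/2}-\Sigma^{1/2}\|\le C\rho^{s-s_0}$. So this Gaussian vector can be realized as
$$\sigma_t\sqrt\mu\sum_{m<k\le t}R^k(\Sigma^\circ_{t-k+1})^{1/2}(W_k-W_{k-1}),\qquad\mu\in\mathcal N,$$
where $W$ is built from $(\xi_s)_{s\le t-m}$ and independent auxiliary variables. Since $\|R^k-e^{-\mu s\Sigma}\|\le C\mu e^{-c\mu k}$ for $s\in[k-1,k]$, each component is within $C_p(\sqrt\mu+q^{-1/2}+e^{-c\mu t})\le C_pT^{-2\nu}$ of $\sigma_t\Gamma(\mu)/\sqrt2$ in $L^p$.

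Finally, $\mu\partial_\mu U$ and $\mu\partial_\mu\Gamma$ are bounded in $L^p$, again by Burkholder's inequality. The oscillations of $U$ and $\Gamma$ on each cell of the net thus have $L^p$ norms $O(T^{-2\nu})$. Markov's inequality with $p$ large and a union bound conclude the proof. ∎

## 5 One-sided events

We first record that (5) is stable under small barriers and under sampling. The change of measure is that of [2]. We refer to [4] for general results on sampling.

For a function $h$ on $[0,x]$ and integers $0\le i\le x$, let $h_i$ be the supremum of $|h|$ on $[i,i+1]\cap[0,x]$, and set $\|h\|_*^2=\sum_ih_i^2$.

**Lemma 4** *Let $x\to\infty$ and $\epsilon_x\to0$.*

*(a) Uniformly over $\|h\|_*^2\le\epsilon_xx$, we have $\mathbb P(Z\ge h\text{ on }[0,x])=e^{-3x/16+o(x)}$.*

*(b) If $\mathcal X\subset[0,x]$ is $\epsilon_x$-dense in $[0,x]$, then $\mathbb P(Z\ge-\epsilon_x\text{ on }\mathcal X)\le e^{-3x/16+o(x)}$.*

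*(c) If $\|h\|_*$ stays bounded, there is $c>0$ such that, for all $x_1,\dots,x_n\in[0,x]$ and $p_1,\dots,p_n\ge0$,*
$$\mathbb P\Big(\sum_jp_j(Z-h)(x_j)\ge0\Big)\ge c,\qquad\mathbb P\Big(\min_j(Z-h)(x_j)\ge0\Big)\ge c^n .$$

*Proof.* We can write $Z(x)=\int K(x-y)\,dW_y$, where $W$ is a two-sided scalar Brownian motion and $K(y)=\sqrt2\exp(-y/2-e^{-y})$. Since $K$ is positive, the function $f=C\sum_i(h_i+1/x)\mathbf 1_{[i,i+1]}$ satisfies $K*f>|h|$ on $[0,x]$ and $\|f\|_2\le C(\|h\|_*+1)$. By the Cameron–Martin formula and Hölder's inequality, for $p>1$ and any measurable set $\mathcal A$ of paths,
$$\mathbb P(Z+K*f\in\mathcal A)\le\mathbb P(Z\in\mathcal A)^{1/p}\exp\Big(\frac{\|f\|_2^2}{2(p-1)}\Big).$$
Taking for $\mathcal A$ the positive paths gives the upper bound in (a). Taking the paths above $h$ gives the lower bound. In both cases we use (5) and then let $p\downarrow1$.

For (b), let $V_i=\sup_{[i-1,i+2]}|\dot Z|$ and $H^2=\int_{-1}^{x+2}(\dot Z^2+\ddot Z^2)$. Sobolev's inequality gives $\sum_iV_i^2\le CH^2$, and $\mathbb EH^2\le Cx$. By Young's inequality, $H$ is Lipschitz in the white noise, with constant at most $\|\dot K\|_1+\|\ddot K\|_1$. Gaussian concentration then yields $\sum_iV_i^2\le Cx$, except with probability $e^{-x}$.

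When this bound holds, the integers $n_i=\lfloor\sqrt{\epsilon_x}V_i\rfloor$ satisfy $\sum n_i\le\sum n_i^2\le C\epsilon_xx$. There are $e^{o(x)}$ such sequences. If $Z\ge-\epsilon_x$ on $\mathcal X$, then $Z\ge-\epsilon_x-\sqrt{\epsilon_x}(n_i+1)$ on $[i,i+1]\cap[0,x]$ for each $i$. Apply (a) to each of these barriers and sum.

For (c), let $Q=\sum_jp_jZ(x_j)$. Then
$$\sum_jp_jh(x_j)\le\operatorname{Cov}\Big(Q,\int f\,dW\Big)\le\|f\|_2\sqrt{\operatorname{Var}Q},$$
which gives the first bound. The second follows from Slepian's inequality, since $h$ is bounded and $Z$ has positive correlations. ∎

The next proposition is the key to the lower bounds. At a cost $T^{-\epsilon}$ in probability, a single copy of $Z$ bounds from below the errors of all the experts with $\mu\ge T^{-a}$. Paying such a cost for a non-Gaussian boundary zone is an idea from [3]. Here we do so by steering the last innovations, one dyadic block at a time.

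**Proposition 1** *Assume (A1), (A2) and $\beta\ge1$. Let $a\in(0,7/10]$, $A>0$ and $\epsilon>0$. For $T$ large and $t\ge T^{3/4}$, one can construct an event $E$ with $\mathbb P(E)\ge T^{-\epsilon}$, a copy of $Z$ independent of $E$, and deterministic numbers $\chi_\mu>0$, with the following property. On $E$, outside a negligible event, $|\mathbf X_t|\ge1$, the vector $v=\mathbf X_t/|\mathbf X_t|$ satisfies $|v-e_1|\le1/2$, and*
$$v'\big(\hat\theta_t(\mu)-\theta_t-D(\mu)\big)\ge AT^{-a/2}+\chi_\mu\,(Z-h)\big(\log\tfrac1\mu\big)\quad\text{for all }\mu\in[T^{-a},1], \tag{10}$$
*where $h(x)=1/\log T+CAT^{-a/2}e^{x/2}$.*

Observe that $\|h\|_*$ is bounded on $[0,a\log T]$.

*Proof.* We successively choose a small $\kappa_0>0$, a large power of two $k_0>d+1$, a large $B\ge1/\kappa_0$, and a small $\epsilon_1<\min(a,1/10)$. The constants $c$, $C$ and those in $O(\cdot)$ do not depend on these choices. Constants denoted by $C_1$ may depend on $\kappa_0$ and $k_0$, but not on $B$ or $\epsilon_1$. Let $m$ be the power of two in $[T^{\epsilon_1},2T^{\epsilon_1})$, and let $\gamma=1/100$.

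**Step 1: steering.** Run the frozen recursion from $\mathbf Y_{t-m}=0$, and set $g_s^Y=\sigma_t\xi_s\mathbf Y_{s-1}$ and $S_s^Y=\mathbf Y_{s-1}\mathbf Y_{s-1}'$. For $k=k_0,2k_0,\dots,m/2$, impose the following conditions on the block $I_k=(t-2k,t-k]$:

(i) $|\mathbf Y_{t-k}|\le k^{\gamma/3}$;

(ii) $|\sum_Jg^Y_s|$ and $\|\sum_J(S^Y_s-\Sigma)\|$ are at most $k^\gamma\sqrt{|J|}$ for all intervals $J\subset I_k$;

(iii) $\big|\sum_{t-j<s\le t-k}g^Y_s-(\sqrt j-\sqrt k)\Sigma^{1/2}e_1\big|<\kappa_0\sqrt k$ for $k\le j\le2k$.

Condition on the past of the block, with $|\mathbf Y_{t-2k}|\le(2k)^{\gamma/3}$. The effect of this initial value decays geometrically. Hence $\mathbf Y_{t-k}$ is bounded in $L^2$, and the sums in (ii) have $L^p$ norms at most $C_pk^{2\gamma/3}\sqrt{|J|}$. So the conditional probability of (i) and (ii) tends to one as $k\to\infty$.

By the martingale functional central limit theorem, the partial sums of $k^{-1/2}\sigma_t^{-1}\Sigma^{-1/2}g_s^Y$ over $I_k$ converge to a standard Brownian motion, along any sequence of parameters and admissible initial values. Indeed, (ii) controls the predictable covariation, and Lyapunov's condition holds because $k^{-2}\sum\mathbb E|g_s^Y|^4\le Ck^{-1+4\gamma/3}$. Brownian motion stays with positive probability in any open tube around a continuous path starting from zero. Thus (i)–(iii) have conditional probability at least some $p_0=p_0(\kappa_0)>0$ for all $k\ge k_0$.

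At the last dates, impose
$$|Y_s|\le\kappa_0/d\quad(t-k_0<s\le t-2),\qquad|Y_{t-1}-1|\le\kappa_0/d,\qquad\sigma_t\xi_t\in[B,B+1].$$
By (A2) and compactness, this has conditional probability bounded below independently of $T$. Let $E_0$ be the intersection of all these conditions. It depends only on $(\xi_s)_{t-m<s\le t}$. Its probability is at least a constant times $p_0^{\log_2m}$, which exceeds $T^{-\epsilon/2}$ if $\epsilon_1$ is small.

We work on $E_0\cap\Omega$ from now on. By (6), $|\mathbf X_s-\mathbf Y_s|\le Cb(\rho^{s-t+m}+m/T)$. The sum of $|g_s-g_s^Y|+\|S_s-S_s^Y\|$ is therefore at most $Cb^2$ over $(t-m,t]$, and at most $T^{-1/2}$ over $(t-m/2,t]$. Since $\mathbf Y_t=Be_1+O(1)$, we have $|\mathbf X_t|\ge1$, and $\bar v=\mathbf Y_t/|\mathbf Y_t|$ satisfies
$$\bar v=e_1+O(\kappa_0),\qquad|v-\bar v|\le T^{-1/2}.$$
Outside $E_0$, we set $\bar v=e_1$.

Let $M_j=\sum_{t-j<s<t}g_s^Y$, which omits the last date. By (iii), $|M_j-\sqrt j\,\Sigma^{1/2}e_1|\le4\kappa_0\sqrt j+C_1$ for $j\le m$. Set $\psi_n=\mu\min(n,1/\mu)^{1/2}$. For $n\le m$, (8) gives
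$$H_n:=\mu\sum_{j=1}^nR^j(M_j-M_{j-1})=\Psi_ne_1+O(\kappa_0\psi_n+C_1\mu), \tag{11}$$
where $\Psi_n=\mu\sum_{j=1}^n(\sqrt j-\sqrt{j-1})R^j\Sigma^{1/2}$. This matrix is symmetric, with eigenvalues in $[c\psi_n,C\psi_n]$. Comparing with $\int_0^\infty e^{-xs}\,ds/(2\sqrt s)=\frac12\sqrt{\pi/x}$ in each eigendirection, we also get
$$\Psi_n/\sqrt\mu\to\tfrac{\sqrt\pi}2I\qquad\text{as }\mu\to0\text{ and }\mu n\to\infty. \tag{12}$$

**Step 2: small steps, $T^{-a}\le\mu\le m^{-1/4}$.** We have $G(\mu)=H_m+\sqrt\mu\,U(\mu)+O(b^2\mu)$. The right-hand side of (9), divided by $\sqrt\mu$, is $O(b^2\mu^{1/4})$ if $\mu\ge T^{-2/3}$, and $O(b^2T^{-1/6+1/20})$ otherwise. By Lemmas 2 and 3, outside a negligible event and uniformly in $\mu$,
$$v'\big(\hat\theta_t(\mu)-\theta_t-D(\mu)\big)=\bar v'H_m+\sigma_t\sqrt{\mu/2}\;\bar v'\Gamma(\mu)+o(\sqrt\mu/\log T),$$
where $W$ is independent of $(E_0,\bar v)$. By (11), $\bar v'H_m\ge c\psi_m$ if $\kappa_0$ is small.

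Let $(\lambda_i,u_i)$ be orthonormal eigenpairs of $\Sigma$. The processes $W_r^i=\sqrt{\lambda_i}\,u_i'W_{r/\lambda_i}$ are independent Brownian motions, and
$$u_i'\Gamma(\mu)=\sqrt{2\mu}\int_{m\lambda_i}^\infty e^{-\mu r}\,dW_r^i.$$
Put $\bar m=m/\lambda$. Let $E_1$ be the event that $|W_r^i-W^i_{m\lambda_i}|\le\kappa_0\sqrt m$ for all $i$ and all $r\in[m\lambda_i,\bar m]$. By scaling, $\mathbb P(E_1)\ge1/C_1$, so $E=E_0\cap E_1$ has probability at least $T^{-\epsilon}$. On $E_1$, integration by parts gives
$$\mu\Big|\int_{m\lambda_i}^{\bar m}e^{-\mu r}\,dW^i_r\Big|\le\kappa_0\mu\sqrt m\,e^{-\lambda\mu m}\le C\kappa_0\psi_m.$$
Now define
$$Z\big(\log\tfrac1\mu\big)=\sqrt{2\mu}\sum_i(\bar v'u_i)\int_0^\infty e^{-\mu r}\,dW^i_{\bar m+r},\qquad\chi_\mu=\sigma_t\sqrt{\mu/2}\;e^{-\mu\bar m}.$$
Conditionally on $(E_0,E_1,\bar v)$, this process has the required law, so it is independent of $E$. For small $\kappa_0$ we obtain, on $E$,
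$$v'\big(\hat\theta_t(\mu)-\theta_t-D(\mu)\big)\ge c\psi_m+\chi_\mu Z\big(\log\tfrac1\mu\big)-o(\sqrt\mu/\log T).$$
If $\mu\ge1/m$, then $\psi_m=\sqrt\mu\gg T^{-a/2}$, and (10) follows. If $\mu<1/m$, then $\chi_\mu\ge c\sqrt\mu$. With a large enough constant in $h$, this gives $\chi_\mu h(\log\frac1\mu)\ge c\sqrt\mu/\log T+AT^{-a/2}$, and (10) follows again.

**Step 3: large steps, $m^{-1/4}\le\mu\le1$, forget the past.** Let $k\le m/4$ be a power of two with $k\ge\max(k_0,\mu^{-2})$. On $I_k$, condition (ii) holds for $g_s$ and $S_s$ with $2k^\gamma$ in place of $k^\gamma$. On each subinterval of length $l=\lceil(4k^\gamma/\lambda)^2\rceil$, we therefore have $\sum S_s\succeq(\lambda l/2)I$ and $\sum|\mathbf X_{s-1}|^2\le Cl$.

Index such a subinterval by $1,\dots,l$. Let $(I+\mu S_s)y_s=y_{s-1}$ and $Q=\sum(\mathbf X_{s-1}'y_s)^2$. Then $|y_0|^2-|y_l|^2\ge2\mu Q$, and $|y_s-y_0|^2\le ClQ$ by the Cauchy–Schwarz inequality. Consequently
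$$\tfrac{\lambda l}2|y_0|^2\le\sum(\mathbf X_{s-1}'y_0)^2\le Cl^2Q,\qquad\text{so that}\qquad|y_l|^2\le(1-c\mu/l)|y_0|^2.$$
The product of the matrices $(I+\mu S_s)^{-1}$ over $I_k$ thus has norm at most $\exp(-c\mu k^{1-4\gamma})\le\exp(-k^{1/3})$, if $k_0$ is large. Since $|w_s|\le2k^\gamma+1$ on $I_k$,
$$|z_{t-k}|\le\exp(-k^{1/3})|z_{t-2k}|+k^2/2.$$
Starting from $|z_{t-m/2}|\le CTb$, a downward induction on $k$ gives $|z_{t-n}|\le n^2$, where $n$ is the smallest power of two with $n\ge\max(k_0,\mu^{-2})$.

**Step 4: the error of a large step points along $e_1$.** Let $z_t^0$ be the value of $z_t$ when $g_t$ is replaced by zero in (7). Then
$$z_t=z_t^0+\frac{\mu\sigma_t\xi_t\mathbf X_{t-1}}{1+\mu|\mathbf X_{t-1}|^2}=z_t^0+B_1\mu\,\big(e_1+O(\kappa_0)\big),\qquad B_1\ge B/3 .$$
After this replacement, the sums of $g_s$ and of $S_s-\Sigma$ over any interval $J\subset(t-n,t]$ are bounded by $C_1\mu^{-2\gamma}\sqrt{|J|}$. This follows by adding the bounds (ii) over the dyadic blocks.

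For $\mu$ below a small constant, Lemma 1 applies with $\ell=\lceil\mu^{-1/2}\rceil$, $\kappa=C_1\mu^{1/4-2\gamma}$ and $\omega=C_1\mu^{3/4-2\gamma}$. Here $\max|\bar z_s|\le C_1\mu^{1/2-2\gamma}$, and $\bar z_t=H_n+O(\mu)$ because $1/(T\mu)\le\mu$. Together with Step 3, this gives $|z_t^0-H_n|\le C_1\mu^{3/4-4\gamma}$.

By (11) and (12), there is then $\mu_0=\mu_0(\kappa_0,k_0)>0$ such that
$$z_t^0=\tfrac12\sqrt{\pi\mu}\;e_1+O(\kappa_0\sqrt\mu+C_1\mu) \tag{13}$$
for $\mu\le\mu_0$. For $\mu>\mu_0$, the integer $n$ is bounded, so Step 3 gives $|z_t^0|\le C_1$. Hence (13) holds in this case too, with a larger $C_1$.

Now choose $B\ge C_1/\kappa_0$. Since $\theta_t-\theta_{t-1}=O(1/T)$, we obtain for all large steps
$$y:=\tilde\theta_t(\mu)-\theta_t=r\,\big(e_1+O(\kappa_0)\big),\qquad r=\tfrac12\sqrt{\pi\mu}+B_1\mu .$$

**Step 5: the projection.** If it is inactive, then $v'(\hat\theta_t(\mu)-\theta_t)\ge r/2\ge c\sqrt\mu$.

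Otherwise, write $\vartheta=\theta_t$ and $\zeta=\hat\theta_t(\mu)=s(\vartheta+y)$, with $0<s\le1$ and $|\zeta|=2^d-1$. Use the subscripts $1$ and $\perp$ for the components along $e_1$ and orthogonal to it. Since $s|y|\le|\zeta|+|\vartheta|\le C$, we have $|\zeta_\perp|\le|\vartheta_\perp|+C\kappa_0$. Since $|\zeta|^2-|\vartheta|^2\ge c$, this yields $\zeta_1^2\ge\vartheta_1^2+c$ for small $\kappa_0$. Also $\zeta_1\ge-|\vartheta_1|$, because $y_1>0$. Therefore $\zeta_1\ge|\vartheta_1|+c$, and $v'(\zeta-\vartheta)\ge c$.

In both cases $v'(\hat\theta_t(\mu)-\theta_t)\ge c\sqrt\mu$. For $\mu\ge m^{-1/4}$, the terms $D(\mu)$, $T^{-a/2}$ and $\chi_\mu Z(\log\frac1\mu)$ are uniformly $o(\sqrt\mu)$ outside a negligible event, since $\chi_\mu\le Ce^{-m^{3/4}}$. This proves (10). ∎

## 6 Proofs of the theorems

### 6.1 Proof of Theorem 1

*Upper bounds.* Fix a small $\epsilon>0$. For $\mu\in[T^{-a+\epsilon},T^{-\epsilon}]$ we have $\tau\le T^{-3\epsilon/2}\sqrt\mu$. Lemmas 2 and 3, with $m=0$, show that outside a negligible event and uniformly on this range,
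$$\big(\hat\theta_t(\mu)-\theta_t\big)/\sqrt\mu=\sigma_t\Gamma(\mu)/\sqrt2+o(1),\qquad|\Gamma(\mu)|\le Cb.$$

If $\Delta_t(\mathcal M)>0$, then $\theta_t$ is outside the convex hull of the estimators. Whenever it is outside this hull, some unit vector has a positive inner product with every $\hat\theta_t(\mu)-\theta_t$. Replace this vector by the nearest point $v$ of a fixed $b^{-2}$-net of the sphere, of size at most $Cb^{2d}$. Then $v'\Gamma(\mu)\ge-o(1)$ at every point of $\mathcal G$ in the range.

The mesh of $\log\mathcal G$ tends to zero. By Lemma 4(b), both probabilities in the theorem are thus at most $Cb^{2d}T^{-3(a-2\epsilon)/16+o(1)}$. Since $\epsilon$ and $\eta$ are arbitrarily small, they are at most $T^{-3a/16+o(1)}$.

Lemma 2, applied to the smallest step of $\mathcal M$, gives $\Delta_t(\mathcal M)\le Cb^2T^{-a/2}$ on $\Omega$. We always have $\Delta_t\le C|\mathbf X_t|$, so $\Omega^c$ contributes $O(T^{-2})$ to the second moment. Hence $\mathbb E\Delta_t(\mathcal M)^2\le T^{-a-3a/16+o(1)}$.

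For (4), it remains to treat $t<T^{3/4}$. If $t\ge T^{1/10}$, apply Lemma 2 to the smallest $\mu\in\mathcal G$ with $\mu\ge b/t$. This gives $\mathbb E\Delta_t(\mathcal G)^2\le Cb^4(b/t+T^{-2/3})$. Earlier dates contribute $O(1)$ each. Altogether the dates $t<T^{3/4}$ contribute $O(T^{-9/10})$ to the average.

*Lower bounds.* For $\mu\ge T^{-a}$ and $a\le2/3$, we have $|D(\mu)|\le CT^{a-1}\le CT^{-a/2}$. Apply Proposition 1 with $A=C+1$. Outside a negligible event, $\Delta_t(\mathcal M)\ge T^{-a/2}$ on
$$E\cap\{Z\ge h\text{ on }[0,a\log T]\}.$$
By independence and Lemma 4(a), this event has probability at least $T^{-\epsilon-3a/16-o(1)}$. Since $\epsilon$ is arbitrary, all the lower bounds follow. For $a=2/3$, we have $19a/16=19/24$. ∎

### 6.2 Proof of Theorem 2

Take $\sigma\equiv\sigma_+$ and $\theta(u)=-\kappa_1\phi(u)e_1$, where $\phi$ is infinitely differentiable, compactly supported, and equal to $u$ on $[-1,1]$. For a small constant $\kappa_1>0$, this pair lies in $\mathcal C(\beta)\cap\mathcal C(1)$. We use the constants of $\mathcal C(1)$, which do not depend on $\kappa_1$. Both $\Sigma$ and all the $\mathbb ES_s$ equal $\sigma_+^2I+O(\kappa_1)$.

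Let $t\ge T/2$ and $a\in(2/3,7/10]$. The function $f(x)=\sum_{k=1}^t(1+\mu x)^{-k}$ is decreasing, while $xf(x)$ is increasing. The ratio of any two eigenvalues of $f(\Sigma)$ is therefore $1+O(\kappa_1)$. It follows that
$$D(\mu)=\frac{\kappa_1}Tf(\Sigma)e_1=r_\mu\big(e_1+O(\kappa_1)\big),\qquad r_\mu\asymp\kappa_1\min\Big(1,\frac1{T\mu}\Big).$$
In particular, $v'D(\mu)\ge0$ whenever $|v-e_1|\le1/2$.

For $\mu<T^{-a}$, apply Lemma 1 on $\Omega$ with $n=t$ and $\ell=\lceil T^{1/3}\rceil$. We have
$$\kappa=O(\kappa_1),\qquad\omega\le CbT^{-1/2},\qquad|z_0|\le1/T,\qquad\max|\bar z_s|\le C(b\sqrt\mu+r_\mu).$$
Moreover $r_\mu\ge c\kappa_1T^{a-1}\gg bT^{-a/2}$, since $a>2/3$. Hence $\tilde\theta_t(\mu)-\theta_t=r_\mu(e_1+O(\kappa_1))$. The projection is inactive because $|\tilde\theta_t(\mu)|\le C\kappa_1<1$. So $v'(\hat\theta_t(\mu)-\theta_t)\ge T^{-a/2}$ for these steps.

Now apply Proposition 1 with $A=1$. On $E$, outside a negligible event, every convex aggregate satisfies
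$$\frac{\hat X_{t+1}-\theta_t'\mathbf X_t}{|\mathbf X_t|}\ge T^{-a/2}+\sum_{\mu\in\mathcal M,\ \mu\ge T^{-a}}\alpha_{\mu,t}\,\chi_\mu\,(Z-h)\big(\log\tfrac1\mu\big),$$
and $|\mathbf X_t|\ge1$. Conditionally on $E$, the sum is nonnegative with probability at least:

- $T^{-3a/16-o(1)}$ in general, by Lemma 4(a);
- $c$ if the weights are deterministic, by Lemma 4(c);
- $c^{|\mathcal M|}=T^{-o(1)}$ if $|\mathcal M|=o(\log T)$, by Lemma 4(c).

Averaging over $T/2\le t<T$, the risk is at least $T^{-19a/16-\epsilon-o(1)}$ in the first case, and at least $T^{-a-\epsilon-o(1)}$ in the other two. Let $\epsilon\downarrow0$ and $a\downarrow2/3$. ∎

### 6.3 Proof of Theorem 3

By the inclusion between classes, we may assume $\beta\le19/10$. Projection on an interval is 1-Lipschitz, so
$$|\check X_{t+1}-\theta_t'\mathbf X_t|\le|F_{t+1}-\theta_t'\mathbf X_t|+\Delta_t(\mathcal G). \tag{14}$$

Let $\mu_*=T^{-2\beta/(1+2\beta)}$. For $t\ge T^{1/10}$, let $\mu_t=\max(\mu_*,T^{1/100}/t)$, and consider $\mu\in[\mu_t,4\mu_t]$. Then $(T\mu)^{-\beta}\le\sqrt\mu$, and Lemma 2 applies. The right-hand side of (9) is $O(b^2\mu^{1/2+\beta/4})$ if $\beta\le1$, and $O(b^2\mu^{1/4+1/(2\beta)})$ if $1<\beta<2$. For small $\eta$, it is $O(\sqrt\mu)$ in both cases. Also $\|G(\mu)\|_4\le C\sqrt\mu$, by Burkholder's inequality.

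If $\beta\le1$, then $|D(\mu)|\le C\sqrt\mu$. If $\beta>1$, Taylor's formula, (8) and the identity $\sum_{k\ge1}R^k=(\mu\Sigma)^{-1}$ give
$$D(\mu)=-(T\mu\Sigma)^{-1}\dot\theta\big(\tfrac{t-1}T\big)+O\big((T\mu)^{-\beta}+e^{-c\mu t}\big).$$
In either case, $2D(2\mu)-D(\mu)=O(\sqrt\mu)$ for $\mu\in[\mu_t,2\mu_t]$.

Take $i$ such that $2^{-i}\in[\mu_*,2\mu_*)$. Then $\mu_{i,t}\in[\mu_t,2\mu_t]$. By the Cauchy–Schwarz inequality, and since the estimators are bounded on $\Omega^c$,
$$\mathbb E\big(F_{i,t+1}-\theta_t'\mathbf X_t\big)^2\le C\mu_t.$$
The dates $t<T^{1/10}$ contribute $O(1)$ each. Hence $\mathcal R_T(F_i)\le C(\mu_*+T^{-9/10})\le C\mu_*$.

We now use [6, Theorem 2.1(ii)]. It applies to a process satisfying (2) with $p>2$ noise moments, and to $\bar N$ predictors bounded by $C|\mathbf X_{t-1}|$. It states that exponential weights on the quadratic loss, with learning rate $\eta_0$, have risk at most that of the best predictor plus $\log\bar N/(T\eta_0)+C_p\eta_0^{p/2-1}$. With $\eta_0=T^{-1/10}$ and $p=22$, we obtain $\mathcal R_T(F)\le C\mu_*$.

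It remains to bound the last term of (14). If $\beta\le1$, the estimates above apply to a single expert $\mu\in\mathcal G\cap[\mu_t,2\mu_t]$. They give $\mathbb E\Delta_t(\mathcal G)^2\le C\mu_t$, so the time average is $O(\mu_*)$. If $\beta>1$, the upper bound in (4), which does not use (A2), bounds this average by $T^{-19/24+o(1)}$. Finally, $2\beta/(1+2\beta)<19/24$ exactly when $\beta<19/10$. ∎

## References

[1] Jerónimo Arenas-García, Aníbal R. Figueiras-Vidal, and Ali H. Sayed. Mean-square performance of a convex combination of two adaptive filters. *IEEE Trans. Signal Process.*, 54(3):1078–1090, 2006.

[2] Frank Aurzada and Steffen Dereich. Universality of the asymptotics of the one-sided exit problem for integrated processes. *Ann. Inst. Henri Poincaré Probab. Stat.*, 49(1):236–251, 2013.

[3] Amir Dembo, Bjorn Poonen, Qi-Man Shao, and Ofer Zeitouni. Random polynomials having few or no real zeros. *J. Amer. Math. Soc.*, 15(4):857–892, 2002.

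[4] Naomi Feldheim, Ohad Feldheim, and Sumit Mukherjee. Persistence and ball exponents for Gaussian stationary processes. arXiv:2112.04820, 2021.

[5] Will FitzGerald, Roger Tribe, and Oleg Zaboronski. Asymptotic expansions for a class of Fredholm Pfaffians and interacting particle systems. *Ann. Probab.*, 50(6), 2022. arXiv:2107.14504.

[6] Christophe Giraud, François Roueff, and Andrés Sánchez Pérez. Aggregation of predictors for nonstationary sub-linear processes and online adaptive forecasting of time varying autoregressive processes. *Ann. Statist.*, 43(6):2412–2450, 2015.

[7] Eric Moulines, Pierre Priouret, and François Roueff. On recursive estimation for time varying autoregressive processes. *Ann. Statist.*, 33(6):2610–2654, 2005.

[8] Mihail Poplavskyi and Grégory Schehr. Exact persistence exponent for the 2D-diffusion equation and related Kac polynomials. *Phys. Rev. Lett.*, 121:150601, 2018.

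[9] Andrés Sánchez Pérez and François Roueff. Online adaptive forecasting of a locally stationary time varying autoregressive process. 2013.

[10] Yutong Wang, Yannig Goude, and Qiwei Yao. Hedging memory horizons for non-stationary prediction via online aggregation. arXiv:2605.06541, 2026.

[11] Andrei Yu. Zaitsev. On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. *Probab. Theory Related Fields*, 74:535–566, 1987.
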